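# Can a Voting Rule Guarantee Convergence in Strategic Candidacy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a candidacy game, each potential candidate decides whether to run, according to her preferences over the possible winners. Some Condorcet-consistent rules, such as Copeland with an odd number of voters, guarantee that this game has a pure Nash equilibrium. We ask whether a rule can also guarantee that the candidates reach an equilibrium by making improving moves, from any initial state and in any order. For three voters, or at least five, we prove that no Condorcet-consistent rule can do so once the number of potential candidates exceeds an absolute constant. No other axiom is assumed. If the rule is neutral up to a fixed tie-breaking order, twelve candidates suffice. On the other hand, convergence does not require a dictator. For any number $n\ge3$ of voters and $m$ of candidates, we give a neutral, monotone and Pareto-efficient (but not anonymous) rule that elects any candidate ranked first by $n-1$ voters, and under which every sequence of improving moves has fewer than $2m^2$ steps.

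## 1 Introduction

A candidate who cannot win an election may still determine who does, by entering the race or by leaving it. Her decision can give another candidate a reason to move, and so on. A voting rule may offer three successively weaker guarantees against this instability:

1. the state in which everybody runs is always an equilibrium;
2. every sequence of improving moves ends, necessarily at an equilibrium;
3. some equilibrium always exists.

The first and third guarantees have been studied across voting rules. Dutta, Jackson and Le Breton [3] showed that the first is impossible for unanimous, non-dictatorial rules. The third holds for the sophisticated outcome of successive elimination [4]. Lang, Maudet, Polukarov and Cohen-Hadria [6, 7] examined it for common rules. It fails for plurality, Borda, maximin and several others. For an odd number of voters, it holds for all Condorcet-consistent rules with four candidates, and for Copeland with any number.

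The second guarantee is the subject of this paper. Polukarov et al. [10] studied the dynamics under plurality, and obtained convergence with probability one in a modified model where voters may refuse to support a candidate who has withdrawn before. Lang et al. [6] report that best responses can fail to reach an equilibrium under Copeland, and suggest further work on dynamics. These results concern particular rules. To our knowledge, it has not been asked whether a reasonable rule can be *designed* so that the dynamics always converge.

In game theory, this guarantee is the finite improvement property of Monderer and Shapley [9]. Game forms that have it for all preferences are studied by Boros et al. [1] and Kukushkin [5], and, when the players are voters, by Meir et al. [8]. Their necessary conditions do not apply directly here. Each candidate ranks herself first, so a winner never withdraws, and this excludes many potential cycles.

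Our main result is that, for $n=3$ or $n\ge5$ voters and sufficiently many potential candidates, *every* Condorcet-consistent rule has a candidacy game with a cycle of improving moves. The rule need not be anonymous, neutral, efficient or based on the majority graph. The number of candidates comes from Ramsey's theorem and is very large, but it drops to twelve for rules that are neutral up to a fixed tie-breaking order. The proof does not use a computer.

We also give a non-dictatorial, Pareto-efficient rule that guarantees convergence for any number of candidates and any $n\ge 3$. With three voters, it elects every candidate ranked first by a majority. Thus, for three voters, convergence is compatible with electing majority winners but not with electing Condorcet winners.

Section 2 gives the model. Section 3 treats four candidates, and Section 4 proves the impossibility for neutral rules with three voters and twelve candidates. Section 5 extends it to arbitrary rules and presents the positive result. Section 6 lists open questions.

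## 2 Model and preliminaries

We use the model of [3, 6], with sincere voters (see [2] for strategic ones).

### 2.1 Voting rules

There are $n$ voters and a set $X$ of $m$ potential candidates. For a nonempty $Y\subseteq X$, a *$Y$-profile* consists of $n$ linear orders on $Y$. A *voting rule* maps every $Y$-profile, for every such $Y$, to a member of $Y$. We write $Y+x$ and $Y-x$ for the addition and the removal of a candidate.

Candidate $x$ *beats* $y$, written $x\to y$, if more than half of the voters prefer $x$ to $y$. A rule is *Condorcet-consistent* if it elects a candidate who beats all other running candidates (a *Condorcet winner*) whenever there is one.

A rule is *neutral* if it commutes with every bijection between subsets of $X$. It is *neutral up to tie-breaking* if, for some linear order $\rhd$ on $X$, it commutes with those bijections that preserve $\rhd$. Any neutral irresolute rule whose ties are broken by a fixed priority order has this property.

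### 2.2 Candidacy games and their dynamics

A *candidacy game* consists of a rule, an $X$-profile, and a linear order on $X$ for each candidate, in which she ranks herself first. A *state* is a set $Y$ of running candidates. Its winner is obtained by applying the rule to the profile restricted to $Y$. Having no winner is the worst outcome for everyone, so we only consider nonempty states.

An *improving move* is the entry or withdrawal of one candidate who strictly prefers the new winner to the old one. As there are only two strategies, improving moves are best responses. A state with no improving move is a *Nash equilibrium* (NE). A rule is *convergent* if none of its candidacy games has a cycle of improving moves.

**Example 1.** Take Copeland, which elects a candidate beating the most others, with priority $b\rhd a\rhd c\rhd d$. Let the three votes be $acdb$, $cdba$ and $bacd$. If $c$ prefers $b$ to $a$, and $a$ prefers $d$ to $b$, then the following states form a cycle of improving moves (winners are in boldface):
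$$b\mathbf d,\quad b\mathbf cd,\quad \mathbf abcd,\quad a\mathbf bd,\quad b\mathbf d .$$

### 2.3 Preliminary observations

An improving move changes the winner, is never the withdrawal of the winner, and is never the reverse of an improving move.

If $w$ wins in $Y$, then her entry into $Y-w$ is improving. By induction, every state can be reached by improving moves from a state with a single candidate. In particular, any cycle can be reached when the field is built up from scratch.

Starting only from $X$ would be a much weaker requirement. Consider the rule that elects the Condorcet winner if there is one, and the favourite of voter 1 otherwise. An improving move from $X$ must create a Condorcet winner, and the resulting state is an NE.

## 3 Four candidates

With few candidates, convergence and Condorcet-consistency are compatible. For odd $n$, the *top cycle* is the smallest nonempty set of running candidates each of whom beats every running candidate outside the set. The top cycle rule elects its member of highest priority.

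**Proposition 1.** *For odd $n$ and $m\le4$, the top cycle rule is convergent.*

*Proof.* Take a cycle of improving moves with as few potential candidates as possible, and let $p$ have the highest priority. She wins whenever she is in the top cycle, and otherwise her presence does not affect the winner. Hence $p$ never withdraws. By minimality, $p$ runs throughout the cycle and wins in some state $Y$ of it. The predecessor and the successor of $Y$ are distinct states in which $p$ loses.

Suppose $p$ is the Condorcet winner of $Y$. Then she wins in every $Y-x$ with $x\ne p$, and the winner of every $Y+x$ is $p$ or $x$. So $Y$ has no predecessor, which is impossible.

Suppose $Y=\{p,a,b\}$ with $p\to a\to b\to p$. Among the neighbouring states containing $p$, she loses only in $Y-a$, and in $Y+c$ if a fourth candidate $c$ is the Condorcet winner. The latter state is an NE, so this case is impossible too.

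Therefore $m=4$, and $p$ wins only in $X$. The successor of $X$ has three candidates, with $p$ outside the top cycle, so it has a Condorcet winner. Nobody withdraws from it, and the next move reverses the previous one, a contradiction. ∎

## 4 Twelve candidates

**Proposition 2.** *For three voters and twelve potential candidates, no neutral Condorcet-consistent rule is convergent.*

Throughout this section, $f$ is a supposed counterexample. By neutrality it applies to any three-voter profile with at most twelve candidates, whatever their names. We write $f(Y)$ for the winner in state $Y$.

We first use cloning to derive local constraints on $f$. We then take a majority cycle on three candidates and replace its winner by a set $L$. The constraints force $f$ to choose between two members of $L$ by majority, and this leads to a contradiction when $L$ itself contains a majority cycle.

### 4.1 From tours to cycles

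Fix a profile. A *tour* is a cyclic sequence of states $Y_0,Y_1,\dots,Y_T=Y_0$, with $T\ge 2$, in which each step adds or removes one candidate. Its *size* is $T$ plus the number of candidates who run throughout. The *effect* of a step between $Z$ and $Z+x$, in either direction, is the pair $(f(Z),f(Z+x))$.

A *stint* is the part of the tour from an entry of a candidate to her next withdrawal. It is *idle* if these two steps have the same effect $(u,v)$, and neither $u$ nor $v$ withdraws between them. A tour is *bad* if every step changes the winner, no winner withdraws, and no stint is idle.

**Lemma 1.** *There is no bad tour of size at most twelve.*

*Proof.* Go round such a tour twice. The doubled tour has $T$ stints. Replace each candidate who moves by one copy for each of her stints, the copies being consecutive in every vote, and let each stint be served by its own copy. This uses at most twelve candidates. By neutrality, the winner of each new state is the original winner or her running copy.

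Each copy $x$ enters once and withdraws once. Let $(u,v)$ and $(u',v')$ be the effects of these steps in the new profile. These pairs are different. This is clear if the original effects differ. Otherwise, a candidate in the common effect withdraws during the stint, and by its end she is represented by another copy. Indeed, a stint lasts less than one round, whereas a copy who withdraws stays out for more than one round.

The two moves are improving if $x$ prefers $v$ to $u$ and $u'$ to $v'$. These requirements are not opposite, because the pairs differ. They are compatible with $x$ ranking herself first, because $u\ne x$ and $v'\ne x$. Choosing such a ranking for every copy gives a cycle of improving moves. ∎

**Lemma 2.** *Let $2\le|Y|\le7$.*

**(a)** *If $K\subseteq Y$, $1\le |K|\le5$, and $f(Y-x)\in K$ for all $x\in K$, then $f(Y)\in K$.*

**(b)** *If $Y=Z+x+y$ with $Z\neq\emptyset$, and both $f(Z+x)$ and $f(Z+y)$ differ from $f(Z)$, then $f(Y)\in\{f(Z+x),f(Z+y)\}$.*

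**(c)** *If distinct $u,v,w\in Y$ satisfy $f(Y-u)=w$, $f(Y-v)=u$ and $f(Y-v-w)\ne u$, then $f(Y)\in\{u,v,w\}$.*

Part (b) is the analogue, for candidacy games, of the total tightness condition of [1].

*Proof.* In each case we suppose that the conclusion fails and find a bad tour of size at most twelve.

(a) Starting from $Y$, let each member of $K$ in turn withdraw and immediately return. The effect for $x$ contains $f(Y-x)\in K-x$, who withdraws during the stint of $x$. The size is $|Y|+|K|\le12$.

(b) If $f(Z+x)=x$ and $f(Z+y)=y$, apply (a). Otherwise we can name the two candidates so that $f(Z+y)\ne y$ and $f(Y)\ne x$. (If one of them wins when added alone, call her $x$. If neither does, call $x$ one who loses in $Y$.) Take the tour
$$Z,\quad Z+x,\quad Y,\quad Z+y,\quad Z.$$
In each stint, the two effects have different first entries.

(c) Take the tour
$$Y-u,\quad Y,\quad Y-v,\quad Y-v-w,\quad Y-v,\quad Y,\quad Y-u.$$
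The effect for $u$ contains $w$, who withdraws during the stint of $u$. The effects for $v$ and $w$ contain $u$, who withdraws during both of their stints. ∎

### 4.2 Replacing the winner of a majority cycle

Consider the profile
$$\text{voter 1: } w\,d\,e,\qquad \text{voter 2: } d\,e\,w,\qquad \text{voter 3: } e\,w\,d. \tag{1}$$
After a cyclic renaming of the voters and candidates, we may assume that $f$ elects $w$.

Let $L$ be a set of at most five candidates, ranked arbitrarily by each voter. Add a candidate $e$, ranked below $L$ by voter 1 and above $L$ by voters 2 and 3. A *pivot* is a further candidate $d$ whom voter 2 ranks first, voter 1 ranks anywhere above $e$, and voter 3 ranks anywhere below $e$. Two pivots never run together, so their relative order does not matter.

Every pivot beats $e$. The *rivals* of a pivot $d$ are the members of $L$ who beat $d$, that is, those ranked above $d$ by both voters 1 and 3. We reserve the name $t$ for the pivot whom these two voters rank below all of $L$. For nonempty $K\subseteq L$, put
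$$f_d(K)=f(K+d+e).$$
We use three facts repeatedly.

- With no pivot running, $f(K+e)=e$, since $e$ is the Condorcet winner.
- If $K$ contains no rival of $d$, then $f_d(K)=d$, since $d$ is the Condorcet winner.
- If all members of $K$ are rivals of $d$, then $f_d(K)=f_t(K)\in K$. The equality is neutrality. Membership follows from (1) for $|K|=1$, and then by induction from Lemma 2(a).

For $x\in K$ and $|K|\ge2$, we say that $x$ *spoils $K$ for $d$* if
$$f_d(K-x)\in K-x\quad\text{and}\quad f_d(K)\notin\{x,\ e,\ f_d(K-x)\}.$$
She is *harmless in $K$* if she spoils $K$ for no pivot. The next lemma says that the effect of a spoiler can hardly depend on the pivot.

**Lemma 3.** *Suppose that $x$ spoils $K$ for $d$. Let $d'$ be a pivot with $f_{d'}(K)\in K$ and $f_{d'}(K-x)\ne e$. Then either $f_{d'}(K)=f_{d'}(K-x)$, or*
$$\big(f_{d'}(K-x),f_{d'}(K)\big)=\big(f_d(K-x),f_d(K)\big).$$
*Consequently, a candidate $x$ is harmless in $K$ in each of the following cases:*

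**(i)** *$x=f_t(K)$;*

**(ii)** *$x$ is the only rival in $K$ of a pivot $d'$ with $f_{d'}(K)\in K$.*

*Proof.* Suppose that both alternatives fail. With $Z=K-x+e$, consider the tour

| state | $Z$ | $Z+d'$ | $Z+d'+x$ | $Z+x$ | $Z+x+d$ | $Z+d$ | $Z$ |
|---|---|---|---|---|---|---|---|
| winner | $e$ | $f_{d'}(K-x)$ | $f_{d'}(K)$ | $e$ | $f_d(K)$ | $f_d(K-x)$ | $e$ |

Every step changes the winner, and no winner withdraws. Each of $d'$, $x$ and $d$ enters and withdraws with different effects. So the tour is bad, and its size is at most eleven.

In case (i), neither alternative holds for $d'=t$, because $f_t(K)=x$. In case (ii), neither holds because $f_{d'}(K-x)=d'$. ∎

Say that $K$ is *good for $d$* if $f_d(J)\in J$ for every $J\subseteq K$ that contains a rival of $d$.

**Lemma 4.** *Suppose that $|K|\ge2$ and that all proper subsets of $K$ are good for $d$. If $K$ contains two rivals of $d$, or a non-rival who is harmless in $K$, then $K$ is good for $d$.*

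*Proof.* If $K$ contains no rival, there is nothing to prove. If it contains two, then $f_d(K-x)\in K$ for all $x\in K$, and Lemma 2(a) applies.

So let $b$ be the only rival and $x$ a harmless non-rival. Since $f_d(K-x)\in K-x$, we have $f_d(K)\in K+e$. Suppose that $f_d(K)=e$. For each $y\in K-b$ we have $f_d(K-y)\in K$. By Lemma 2(a), these winners cannot all lie in $K-b$, so $f_d(K-y)=b$ for some $y$. For $Y=K+d+e$ we now have
$$f(Y-b)=d,\qquad f(Y-y)=b,\qquad f(Y-y-d)=e.$$
Lemma 2(c) gives $f(Y)\in\{b,y,d\}$, a contradiction. ∎

For $x,y\in L$, say that $x$ *dominates* $y$ if voters 1 and 3 both prefer $x$ to $y$. A candidate who dominates a rival of $d$ is also a rival of $d$. If $x$ is undominated in $K$, then she is the only rival in $K$ of the pivot $d^x$ whom voters 1 and 3 place immediately below $x$.

**Lemma 5.** *Let $K\subseteq L$. Suppose that there is no $J\subseteq K$ with $|J|\ge2$ in which $f_t(J)$ dominates all other members. Then $K$ is good for every pivot and, if $|K|\geq2$, every undominated member of $K$ is harmless in $K$.*

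*Proof.* We use induction on $|K|$, singletons being good. The candidate $w=f_t(K)$ is harmless by Lemma 3(i). By Lemma 4, $K$ is good for every pivot, except possibly those whose only rival in $K$ is $w$.

If there is such a pivot $d$, then $w$ is undominated. As $w$ does not dominate all the others, $K$ has another undominated member $u$. We already know that $K$ is good for $d^u$, so $u$ is harmless by Lemma 3(ii). Lemma 4 now shows that $K$ is good for $d$. The last assertion follows from Lemma 3(ii). ∎

Call a set *flat* if none of its members dominates another. Lemma 5 applies to flat sets and their subsets. Removing harmless losers one at a time gives the following.

**Corollary 1.** *If $K$ is flat and contains a rival of $d$, then $w=f_d(K)$ belongs to $K$. Moreover, $f_d(J)=w$ for every $J\subseteq K$ that contains $w$ and a rival of $d$.*

### 4.3 Pairs

**Lemma 6.** *Let $x,y\in L$ with $x\to y$.*

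**(a)** *If $x$ is a rival of $d$ and $y$ is not, then $f_d(\{x,y\})\ne y$.*

**(b)** *If voter 1 ranks $y,d,x$ in this order and voter 3 ranks $d$ below both, then $f_d(\{x,y\})=y$.*

**(c)** *$f_t(\{x,y\})=x$.*

*Proof.* (a) Removing $x$, $d$ or $e$ from $\{x,y,d,e\}$ leaves the Condorcet winner $d$, $e$ or $x$, respectively. Apply Lemma 2(a) with $K=\{x,d,e\}$.

(b) The votes on $\{x,y,d\}$ are $ydx$, $dxy$ and $xyd$, so $y$ wins there by (1). Lemma 2(b), applied to the addition of $d$ and $e$ to $\{x,y\}$, gives $f_d(\{x,y\})\in\{y,e\}$. The pair is flat, so Corollary 1 excludes $e$.

(c) Suppose that $f_t(\{x,y\})=y$. Consider a new set $L=\{a,b,c\}$, ranked $abc$ by the voters who prefer $x$ to $y$ and $cba$ by the others. By neutrality,
$$f_t(\{a,b\})=b,\qquad f_t(\{a,c\})=f_t(\{b,c\})=c.$$
Lemma 2(a) gives $f_t(L)\in\{b,c\}$. Thus, in every subset with at least two members, $f_t$ selects a beaten candidate, and Lemma 5 applies. The undominated candidate $a$ is harmless in $L$, so $f_t(L)=c$.

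At least one of voters 1 and 3 ranks $abc$. Let $d$ be the pivot placed between $b$ and $c$ by this voter, and below $L$ by the other. Its rivals are $a$ and $b$, so $f_d(\{a,b\})=b$. As $L$ is good for $d$, part (a) gives $f_d(\{a,c\})=a$ and $f_d(\{b,c\})=b$. Hence $f_d(L)\in\{a,b\}$ by Lemma 2(a). Since $c=f_t(L)$ is harmless, $f_d(L)=b$.

Candidate $a$ is the Condorcet winner in both $L+t$ and $L+d$. We obtain the following tour, in which all of $L$ runs throughout.

| also running | $e$ | $e,t$ | $t$ | $e,t$ | $e$ | $e,d$ | $d$ | $e,d$ | $e$ |
|---|---|---|---|---|---|---|---|---|---|
| winner | $e$ | $c$ | $a$ | $c$ | $e$ | $b$ | $a$ | $b$ | $e$ |

The effects for $t$ and $d$ contain $e$, who withdraws during both of their stints. Each stint of $e$ has effect $(a,c)$ at one end and $(a,b)$ at the other. This is a bad tour of size eleven. ∎

### 4.4 Proof of Proposition 2

Let $L=\{z,x,y_1,y_2,y_3\}$, with the following votes.

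| voter 1 | voter 2 | voter 3 |
|:-:|:-:|:-:|
| $z$ | $x$ | $y_3$ |
| $x$ | $y_3$ | $y_2$ |
| $y_1$ | $y_2$ | $y_1$ |
| $y_2$ | $y_1$ | $z$ |
| $y_3$ | $z$ | $x$ |

We have $z\to x\to y_i\to z$ for all $i$, and $y_k\to y_i$ for $k>i$. The only domination is that of $x$ by $z$, so every set that omits one of these two is flat.

Put $L_i=\{z,x,y_1,\dots,y_i\}$. Let $d_i$ be the pivot placed immediately below $y_i$ by voter 1 and last by voter 3, and write $f_i$ for $f_{d_i}$. The set of rivals of $d_i$ is $L_i$. Thus $d_3=t$, and $f_i$ agrees with $f_t$ on subsets of $L_i$.

Between two rivals, $f_i$ chooses by majority, by Lemma 6(c). Between a rival and a non-rival, it chooses the rival. For the rival $x$ this follows from Lemma 6(a) and Corollary 1, and for the others from Lemma 6(b). Corollary 1 therefore gives, for $1\le i\le j\le3$,
$$f_i(L_j-z)=x,\qquad f_i(L_j-x)=y_i. \tag{2}$$
Moreover,
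$$f_i(K)\in K\cap L_i\quad\text{whenever }K\cap L_i\ne\emptyset. \tag{3}$$
Indeed, a set with exactly one rival is flat, and that rival wins by Corollary 1. For sets with more rivals, (3) follows by induction from Lemma 2(a).

There are three possibilities for $f_t(L_1)$.

*Case 1: $f_t(L_1)=x$.* Since $f_t(\{z,x\})=z$, candidate $y_1$ spoils $L_1$ for $t$. Let $d=d^{y_1}$, whose only rival in $L_1$ is $y_1$. The proper subsets of $L_1$ containing $y_1$ are flat, and the non-rival $x$ is harmless by Lemma 3(i). So $L_1$ is good for $d$, by Lemma 4. But then $y_1$ is harmless in $L_1$ by Lemma 3(ii), a contradiction.

*Case 2: $f_t(L_1)=z$.* The winner in $\{z,y_1,t,e\}$ is $y_1$. Adding $x$ changes it to $z$, and adding $y_2$ changes it to $y_2$. So $f_t(L_2)\in\{z,y_2\}$ by Lemma 2(b). Using (2), neutrality and Lemma 6(c), respectively, we also have
$$f_t(L_2-z)=x,\qquad f_t(L_2-y_1)=z,\qquad f_t(L_2-y_1-x)=y_2.$$
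So $f_t(L_2)\in\{z,y_1,x\}$ by Lemma 2(c). Hence $f_t(L_2)=z$.

It follows that $x$ spoils $L_2$ for $t$, with effect $(y_2,z)$. As $f_1(L_2-x)=y_1\ne y_2$, Lemma 3 and (3) give $f_1(L_2)=y_1$. But $f_1(L_2-z)=x$, so $z$ spoils $L_2$ for $d_1$. This contradicts Lemma 3(i).

*Case 3: $f_t(L_1)=y_1$.* By neutrality and repeated use of Lemma 2(a), $f_t(\{z,x\}\cup J)\in J$ for every nonempty $J\subseteq\{y_1,y_2,y_3\}$. Put $w=f_t(L)$. Then $z$ spoils $L$ for $t$, with effect $(x,w)$. By Lemma 3, (2) and (3),
$$f_1(L),\ f_2(L)\in\{x,w\}. \tag{4}$$

If $w=y_3$, then $f_2(L)=x$ by (3) and (4), whereas $f_2(L-y_3)=f_t(L_2)\in\{y_1,y_2\}$. So $w$ spoils $L$ for $d_2$, contradicting Lemma 3(i).

If $w\ne y_3$, then $x$ spoils $L$ for $t$, with effect $(y_3,w)$. For $i=1,2$ we have $f_i(L-x)=y_i\ne y_3$, so Lemma 3 gives $f_i(L)=y_i$. By (4), $w$ equals both $y_1$ and $y_2$, a contradiction. ∎

## 5 More candidates

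### 5.1 A negative result: all Condorcet-consistent rules

We now remove neutrality and allow more voters. We use Ramsey's theorem [11]: for all $k,c,h$, every colouring with $c$ colours of the $k$-subsets of a sufficiently large finite set is constant on the $k$-subsets of some $h$-subset. Using it to make a procedure depend only on the order of names is a standard device; see for instance Yao [12].

**Proposition 3.** *There is an absolute constant $m_0$ such that, for $n=3$ or $n\ge5$ voters and $m\ge m_0$ potential candidates, no Condorcet-consistent rule is convergent. For rules that are neutral up to tie-breaking, the same holds for all $m\ge12$.*

*Proof.* Let $r$ be Condorcet-consistent and convergent. Fix a linear order $\rhd$ on $X$, taking the tie-breaking order if $r$ is neutral up to tie-breaking.

We first reduce to three voters. Given three votes, take each of them once if $n$ is odd and twice if $n$ is even. Complete the profile with equally many copies of $\rhd$ and of its reverse, and apply $r$. The majority relation is unchanged, so this defines a Condorcet-consistent rule $r'$ for three voters. Each game of $r'$ is a game of $r$, so $r'$ is convergent. If $r$ is neutral up to tie-breaking, so is $r'$.

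Let $Y\subseteq X$ have $k\le12$ members. Call a $Y$-profile *standard* if voter 1 ranks $Y$ according to $\rhd$. Numbering $Y$ along $\rhd$ identifies the standard $Y$-profiles with pairs of permutations of $\{1,\dots,k\}$. Colour $Y$ by the function that maps each such pair to the number of the winner under $r'$. There are at most $k^{(k!)^2}$ colours.

Apply Ramsey's theorem successively for $k=1,\dots,12$. If $m$ is at least some absolute constant $m_0$, we obtain a set $H$ of twelve candidates in which all subsets of the same size have the same colour. If $r'$ is neutral up to tie-breaking, any twelve candidates form such a set.

Define a rule $f$ on profiles with at most twelve candidates as follows. Rename the candidates as members of $H$ so that the profile becomes standard, apply $r'$, and undo the renaming. By the choice of $H$, the result does not depend on the renaming. Hence $f$ is neutral, and it is Condorcet-consistent.

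Any game of $f$ can be renamed so that its profile is a standard $H$-profile. All restrictions of this profile are standard, so $f$ and $r'$ agree in every state. A cycle for $f$ would thus be a cycle for $r'$, with the candidates outside $H$ never running. So $f$ is convergent, contradicting Proposition 2. ∎

For $n\le2$, a dictatorship is both Condorcet-consistent and convergent. The only number of voters left undecided is $n=4$.

### 5.2 A positive result: the proposal rule

Let $n\ge3$ and call voter 1 the *chair*. Say that $x$ *outranks* $y$ if all voters other than the chair prefer $x$ to $y$. This relation is transitive. In state $Y$, the *proposal* $p(Y)$ is the chair's favourite running candidate. The *proposal rule* elects voter 2's favourite among $p(Y)$ and the running candidates who outrank $p(Y)$.

A rule is *monotone* if moving the winner up in a vote never makes her lose. It is *Pareto-efficient* if no running candidate is unanimously preferred to the winner.

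**Proposition 4.** *For all $n\ge3$ and all $m$, the proposal rule is neutral, monotone and Pareto-efficient, and it elects any candidate ranked first by at least $n-1$ voters. In each of its candidacy games, every sequence of improving moves has fewer than $2m^2$ steps.*

*Proof.* Neutrality is clear. No running candidate outranks the winner, since she would outrank the proposal and be preferred by voter 2. This gives Pareto-efficiency. If the winner is moved up in a vote, either she becomes the proposal and wins, or the proposal and the set of candidates outranking it are unchanged and she still wins.

Let $x$ be ranked first by $n-1$ voters. If the chair is one of them, then $x$ is the proposal and nobody outranks her. Otherwise $x$ outranks all other running candidates. In both cases she wins.

Now consider a sequence of improving moves. The withdrawal of a candidate who is neither the proposal nor the winner changes nothing. So only the proposal can withdraw, and only when a running candidate outranks her. By transitivity, the set
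$$D(Y)=Y\cup\{x\in X:\text{ some member of }Y\text{ outranks }x\}$$
never shrinks. The sequence therefore splits into at most $m$ *phases* in which $D(Y)$ is constant, separated by at most $m-1$ moves.

Fix a phase, and let $M$ be the set of members of $D(Y)$ whom no member of $D(Y)$ outranks. These candidates run throughout the phase. The winner is voter 2's favourite among the members of $M$ who equal or outrank the proposal, so within the phase it depends only on the proposal. Every move in the phase must therefore change the proposal: either the proposal withdraws, or a candidate enters whom the chair prefers to all running candidates.

Suppose that $x$ enters a state $Y$ and that her next withdrawal occurs in the same phase. While $x$ runs, no candidate whom the chair ranks below $x$ can move. When $x$ withdraws she is the proposal, so the state is again $Y+x$. Her withdrawal is then the reverse of an improving move, which is impossible.

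Hence each candidate outside $M$ moves at most twice in the phase. The total number of moves is at most $2m(m-1)+(m-1)<2m^2$. ∎

Since any one voter can be outvoted, the rule is not dictatorial. It is not Condorcet-consistent either: with the votes $pab$, $bap$ and $abp$ it elects $b$, although $a$ is the Condorcet winner.

**Corollary 2.** *For three voters and $m\ge m_0$, some convergent rule elects every candidate ranked first by a majority, but no convergent rule elects every Condorcet winner.*

With three voters, the proposal rule decides two-candidate elections by majority, and it ignores a candidate whom everyone ranks last. Lang et al. [6] showed that, for $m\ge3$, these two properties prevent a rule from guaranteeing an equilibrium that resists coalitions. Proposition 4 shows that they are compatible with fast convergence of individual moves.

## 6 Conclusions

Among Condorcet-consistent rules, a suitable choice of rule secures the existence of an equilibrium, but with many candidates no choice secures convergence. The table summarizes the situation for odd $n\ge3$.

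| rule | candidates | NE guaranteed | convergent |
|---|---|---|---|
| top cycle | $m\le4$ | yes [6] | yes |
| Copeland | $m\ge4$ | yes [6] | no |
| Condorcet-consistent, neutral up to tie-breaking | $m\ge12$ | depends on the rule | no |
| Condorcet-consistent | $m\ge m_0$ | depends on the rule | no |
| proposal rule | any $m$ | yes | yes |

Several questions remain open. For odd $n\ge3$ and rules that are neutral up to tie-breaking, the impossibility starts somewhere between five and twelve candidates, and we do not know where. The proposal rule gives special roles to two voters, and we do not know whether an anonymous, Pareto-efficient rule can be convergent for all $m$. The same question arises for rules that elect every candidate ranked first by a majority, when $n\ge5$.

Finally, a cycle of improving moves may have exits. Proposition 3 therefore leaves open whether some Condorcet-consistent rule guarantees, for all $m$, that from every state at least one sequence of improving moves leads to an equilibrium.
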